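\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\def\bbR{\mathbb{R}}
\def\calS{\mathcal{S}}
\def\TC{\mathcal{T}}
\def\tildeF{\tilde{F}}
\def\inner#1#2{\langle #1,#2\rangle}
\def\sgn{\operatorname{sgn}}
\def\conv{\operatorname{conv}}
\def\Eu{\mathrm{Eu}}
\def\dd{\mathrm{d}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Total curvature in Monte Carlo Information Geometry:\\ Quantization and inconsistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo Information Geometry (MCIG) replaces the cumulant function of an exponential family by an importance sampling estimate on $m$ points.
The resulting manifold is dually flat, but its Fisher metric is curved.
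We ask for its total curvature, the Gauss--Bonnet--Chern integral, and compute it exactly for every even order $D$.
Almost surely, it is an integer multiple of $2^{-D}$ that does not depend on the importance weights: it is a signed count of the faces of the convex hull of the sampled statistics and of the points just behind them.
For $D=2$, it equals $1+\frac14\sum_i(N^{(i)}-N)$, where $N$ is the number of hull vertices and $N^{(i)}$ is that number with the $i$-th point left out.
We deduce that for $D=2$ the only possible almost sure finite limit is $1$, whatever the family and the proposal.
In particular, no proposal density recovers the total curvature of the flat planar Gaussian location family.
For the flat four-dimensional Gaussian location family with a Gaussian proposal, the expected total curvature diverges like $-\frac23(3-\sqrt6)(\pi\log m)^{3/2}$.
\end{abstract}

\noindent{\bf Keywords}: Monte Carlo Information Geometry, Exponential family, Fisher metric, Gauss--Bonnet theorem, Log-sum-exp, Random polytope, Consistency.

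\section{Introduction}

We recall the Monte Carlo manifolds in \S\ref{sec:mc}, state our question and its answer in \S\ref{sec:question}, and review earlier work in \S\ref{sec:prior}.

\subsection{Monte Carlo exponential family manifolds}\label{sec:mc}

An exponential family of order $D$, with sufficient statistic $t(x)\in\bbR^D$ and carrier term $k(x)$, has cumulant function
$F(\theta)=\log\int e^{\inner{t(x)}{\theta}+k(x)}\dd\mu(x)$ and Fisher metric $\nabla^2F$.
To handle intractable integrals, Nielsen and Hadjeres~\cite{NH} draw an iid sample $\calS=\{x_1,\ldots,x_m\}$ from a proposal density $q$, positive on the support of the family, and use the {\em Monte Carlo Bregman generator}
\begin{equation}\label{eq:gen}
\tildeF_\calS(\theta):=\log\sum_{i=1}^m w_i e^{\inner{t_i}{\theta}},\qquad t_i:=t(x_i),\quad w_i:=\frac{e^{k(x_i)}}{m\,q(x_i)}.
\end{equation}
This function is finite on all of $\bbR^D$, even when $F$ is not. We call $(\bbR^D,\nabla^2\tildeF_\calS)$ the {\em Monte Carlo manifold}.
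Throughout, we keep the hypothesis under which~\cite{NH} proves strict convexity:

\begin{assumption}[AEF]
For $x\sim q$, the point $t(x)$ lies on any given hyperplane with probability zero.
\end{assumption}

It yields a stronger form of general position.

\begin{definition}[Generic points]
Points $t_1,\ldots,t_m\in\bbR^D$, with $m\geq D+1$, are {\em generic} if any $D+1$ of them are affinely independent and no $D+2$ of them lie on the union of two parallel hyperplanes.
\end{definition}

\begin{lemma}[Monte Carlo samples are generic]
Under AEF, the points $t_1,\ldots,t_m$ are almost surely generic.
\end{lemma}

\begin{proof}
Affine independence follows by adding the points one at a time.
Split $D+2$ indices into nonempty sets $A,B$ with $|A|\geq2$, and pick $i\in A$.
The other $D+1$ points determine a unique affine function $\ell$ equal to $0$ on $A\setminus\{i\}$ and to $1$ on $B$.
For $A$ and $B$ to lie on parallel hyperplanes we need $\ell(t_i)=0$, which has probability zero.
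\end{proof}

\subsection{Total curvature}\label{sec:question}

From now on, $D$ is even. Let $\Eu$ denote the Euler form of the Levi-Civita connection, that is, the Pfaffian of the curvature normalized so that its integral over a closed manifold is the Euler characteristic.
It does not change when the metric is multiplied by a constant.
The {\em total curvature} is $\TC:=\int\Eu$. For $D=2$ we have
\[
\TC=\frac1{2\pi}\int K\,\dd A,
\]
with $K$ the Gaussian curvature.
We write $\TC_m$ for the total curvature of the Monte Carlo manifold built on the first $m$ terms of an iid sequence.

Locally, the Monte Carlo manifold approximates the ideal one.
Indeed, by the uniform strong law of large numbers, $\tildeF_\calS$ and all its derivatives converge almost surely to those of $F$, uniformly on compact subsets of the interior of the natural parameter space. Hence so do the Euler forms.
This leads to a global question:

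\begin{quote}
{\em What is the total curvature of a Monte Carlo manifold, and does it tend to that of the ideal manifold?}
\end{quote}

We prove that $\TC_m$ is a combinatorial invariant of the points $t_i$ (Theorems~\ref{thm:plane} and~\ref{thm:main}).
The weights $w_i$, which are the only place where the carrier term enters, drop out.
We then show that $\TC_m$ is inconsistent (Theorems~\ref{thm:limit}--\ref{thm:gauss}).
Table~\ref{tab:ex} gives examples. All its ideal manifolds have natural parameter space $\bbR^D$ and a product of one-dimensional metrics, so they have zero curvature everywhere.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|l|}\hline
Ideal family & Proposal & Ideal $\TC$ & Monte Carlo $\TC_m$\\ \hline\hline
$\mathcal N(\theta,I_2)$ & any density & $0$ & almost surely does not tend to $0$\\
$\mathcal N(\theta,I_2)$ & Gaussian & $0$ & $E\TC_m\to1$\\
Tilts of the uniform law on a square & uniform & $0$ & $E\TC_m\to\frac13$ in logarithmic mean\\
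$\mathcal N(\theta,I_4)$ & Gaussian & $0$ & $E\TC_m\sim-\frac23(3-\sqrt6)(\pi\log m)^{3/2}$\\ \hline
\end{tabular}
\caption{Total curvature of the Monte Carlo approximations of Euclidean Fisher metrics.\label{tab:ex}}
\end{table}

\subsection{Earlier work}\label{sec:prior}

The estimate of Eq.~\ref{eq:gen} is classical in Monte Carlo maximum likelihood~\cite{GT}. Its geometric study starts with~\cite{NH}, where consistency means pointwise convergence of the generators. Our results do not contradict it.

Cort\'es Oyarce and Petrache~\cite{CP} show that every real number occurs as a sectional curvature of a finitely supported exponential family, so the rigidity found here appears only after integration.
Rodr\'iguez~\cite{Rod} studies a different quantization phenomenon, for the volume-averaged scalar curvature of binary Bayesian networks.
The {\em volume} of the metric $\nabla^2\tildeF_\calS$ is proportional to the expected number of zeros of a system of Gaussian exponential sums~\cite{Mal,Mat}.

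Br\"ocker and Kuppe~\cite{BK} prove a Gauss--Bonnet theorem for tame sets, in which the boundary terms are averages of stratified Morse indices. This is the closest general result, and it is the idea behind our proof. The work here consists in evaluating those terms for the Monte Carlo manifold, which we do directly.
Related polyhedral formulas are known for the complex critical points of the distance to a toric variety~\cite{HelS} and for the curvature of real amoebas~\cite{BLR}.
Our way of following critical points to infinity is in the spirit of polyhedral homotopies~\cite{HubS}.
We have not found the formulas below in the literature.

\subsection{Paper organization}

In \S\ref{sec:ef}, we compute the total curvature, presenting order two in \S\ref{sec:two} and every even order in \S\ref{sec:general}.
\S\ref{sec:mf} makes a short comparison with mixture families.
\S\ref{sec:app} applies the formulas to consistency, and \S\ref{sec:concl} concludes.

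\section{Total curvature of Monte Carlo exponential families}\label{sec:ef}

This section is deterministic: $t_1,\ldots,t_m$ are generic points, $w_1,\ldots,w_m$ are arbitrary positive numbers, and $\TC$ is the total curvature of $(\bbR^D,\nabla^2\tildeF_\calS)$.

\subsection{Families of order two}\label{sec:two}

For a finite planar set $S$, let $N(S)$ be the number of vertices of its convex hull.

\begin{theorem}[Leave-one-out formula]\label{thm:plane}
Let $S=\{t_1,\ldots,t_m\}\subset\bbR^2$ be generic, with $m\geq4$. The Gaussian curvature is absolutely integrable, and for all weights
\begin{equation}\label{eq:plane}
\TC=1+\frac14\sum_{v\in S}\big(N(S\setminus v)-N(S)\big).
\end{equation}
\end{theorem}

The proof is given at the end of \S\ref{sec:general}.
Deleting a point lowers $N$ by at most one, and only if that point is a vertex.
Hence $\TC\geq1-m/4$, with equality exactly when the points are in convex position.

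Convex position is automatic for the univariate normal, Gamma and Beta families, since their statistics $(x,x^2)$, $(x,\log x)$ and $(\log x,\log(1-x))$ trace strictly convex curves.
For these families and any proposal density, almost surely
\[
\int K\,\dd A=2\pi-\frac{\pi m}{2}.
\]
This is the total curvature of a geodesic $m$-gon with right angles.

\begin{remark}
Finitely supported families are not quantized in general. The non-generic points $(0,0)$, $(1,0)$, $(1,1)$, $(1,2)$ with weights $1,1,2,1$ give, up to a constant factor, the metric $\dd\phi^2+\sin^2\phi\,\dd s^2$ on $(0,\pi/2)\times(0,\pi/\sqrt2)$. Its total curvature is $\sqrt2/4$.
\end{remark}

\subsection{Families of even order $D$}\label{sec:general}

Rank the points along a direction, allowing ties, and record the winners and the runners-up.

\begin{definition}[Podium]
A {\em podium} is a pair $(\sigma,\tau)$ of disjoint subsets of $\{1,\ldots,m\}$, with $\sigma$ nonempty and proper, for which some affine function $\ell$ satisfies
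\[
\ell(t_i)=0\ \ (i\in\sigma),\qquad \ell(t_j)=1\ \ (j\in\tau),\qquad \ell(t_k)>1\ \ (k\notin\sigma\cup\tau).
\]
The set $\tau$ may be empty. The podium is {\em full} if $|\sigma|+|\tau|=D+1$.
\end{definition}

Thus $\sigma$ is the vertex set of a proper face of $P:=\conv\{t_1,\ldots,t_m\}$. By genericity, $|\sigma|\leq D$ and $|\sigma|+|\tau|\leq D+1$.

Fix a point $o$ in the interior of $P$ that lies on no hyperplane spanned by $D$ of the points.
For a full podium, let $(\beta_i)_{i\in\sigma\cup\tau}$ be the barycentric coordinates of $o$ in the affine basis $(t_i)_{i\in\sigma\cup\tau}$. They are nonzero, and we set
\[
s(\sigma,\tau):=\prod_{j\in\tau}\sgn\beta_j.
\]

\begin{theorem}[The total curvature is quantized]\label{thm:main}
For generic points in even dimension $D$ and any positive weights, the Euler form is absolutely integrable, and
\begin{align}
\TC&=1-\sum_{\substack{(\sigma,\tau)\ \mathrm{podium}\\ |\sigma|\ \mathrm{odd}}}\Big(-\frac12\Big)^{|\sigma|+|\tau|-1}\label{eq:main}\\
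&=1-2^{-D}\sum_{\substack{(\sigma,\tau)\ \mathrm{full}\\ |\sigma|\ \mathrm{odd}}}s(\sigma,\tau).\label{eq:full}
\end{align}
In particular, $\TC\in2^{-D}\mathbb{Z}$ and $\TC$ does not depend on the weights.
\end{theorem}

For $m=D+1$ the formula gives $2^{-D}$, as it should: the manifold is then one of the $2^{D+1}$ orthants of a sphere.

We prove the theorem with three lemmas. Define the square root map $y:\bbR^D\to\bbR^m$ by
\[
y_i(\theta):=\sqrt{w_i}\,\exp\Big(\tfrac12\big(\inner{t_i}{\theta}-\tildeF_\calS(\theta)\big)\Big).
\]
Then $\sum_iy_i^2=1$ and $\eta:=\nabla\tildeF_\calS=\sum_iy_i^2t_i$. Since $\nabla y_i=\frac12y_i(t_i-\eta)$, the map $y$ is an immersion inducing the metric $\frac14\nabla^2\tildeF_\calS$.
For $\xi\in\bbR^m$, let $f_\xi:=\inner{\xi}{y}$.
For a Morse function $f$ with finitely many critical points, let $I(f)$ be the sum of $\sgn\det\nabla^2f$ over these points.

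\begin{lemma}[Curvature as an average]\label{lem:avg}
Let $\xi$ be a standard Gaussian vector of $\bbR^m$. Almost surely, $f_\xi$ is a Morse function with finitely many critical points. Moreover, $\Eu$ is absolutely integrable and $\TC=E[I(f_\xi)]$.
\end{lemma}

\begin{proof}
We use the classical form of the Gauss equation~\cite{All,AT}: on a submanifold of Euclidean space of even dimension $D$,
\[
\Eu=(2\pi)^{-D/2}E[\det A_\zeta]\,\dd V,
\]
where $\zeta$ is a standard Gaussian normal vector and $A_\zeta$ is its shape operator.

A point $\theta$ is critical for $f_\xi$ if and only if $\xi$ is normal to $y$ at $\theta$. The Hessian in an orthonormal frame is then $A_\xi$.
The projection $(\theta,\xi)\mapsto\xi$ from the normal bundle to $\bbR^m$ has Jacobian $|\det A_\xi|$. By Sard's theorem, $f_\xi$ is almost surely Morse.
Its critical points solve
\[
\sum_{i,j}\xi_i\sqrt{w_i}\,w_j\,e^{\inner{t_i/2+t_j}{\theta}}(t_i-t_j)=0.
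\]
Khovanskii's theorem~\cite{Kho} bounds the number of nondegenerate real zeros of $D$ exponential sums in $D$ variables in terms of $D$ and the number of exponents. So the number of critical points is almost surely at most a constant.
The area formula for the projection now gives
\[
\int|\Eu|\leq(2\pi)^{-D/2}\int E|\det A_\zeta|\,\dd V=E[\#\text{critical points}]<\infty,
\]
and the same formula with signs gives $\int\Eu=E[I(f_\xi)]$.
\end{proof}

Call a full podium {\em compatible} with $\xi$ if the $\xi_i$, $i\in\sigma$, have a common sign $\varsigma$ and $\xi_j\beta_j>0$ for all $j\in\tau$.

\begin{lemma}[Signed count of critical points]\label{lem:count}
Suppose that no coordinate of $\xi$ vanishes and that $f_\xi$ is Morse with finitely many critical points. Then
\[
I(f_\xi)=1-\sum_{(\sigma,\tau)\ \mathrm{compatible}}(-\varsigma)^{|\sigma|-1}s(\sigma,\tau).
\]
\end{lemma}

\begin{proof}
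We add a small multiple of the Bregman generator as a barrier:
\[
f^\eps:=f_\xi+\frac\eps2\big(\tildeF_\calS(\theta)-\inner{o}{\theta}\big),\qquad\eps>0.
\]
Since $f_\xi$ is bounded and $o$ is interior to $P$, the function $f^\eps$ tends to $+\infty$ at infinity.
By Morse theory, $I(f^\eps)=\chi(\bbR^D)=1$ provided that its critical points are nondegenerate and finite in number. We list them for small $\eps$.

\smallskip\noindent{\em Step 1: Two kinds of branches.}
By the implicit function theorem, each critical point of $f_\xi$ has a neighborhood containing exactly one critical point of $f^\eps$, which is nondegenerate with the same sign.

Now fix a full podium with its function $\ell$. Write $y_\sigma=(y_i)_{i\in\sigma}$, and set
\[
u:=\frac{y_\sigma}{\|y_\sigma\|},\qquad z_j:=\frac{y_j}{\eps\|y_\sigma\|}\quad(j\in\tau).
\]
Because $(t_i)_{i\in\sigma\cup\tau}$ is an affine basis, $(u,z)$ is a global chart. Its range is the open positive orthant of the unit sphere of $\bbR^\sigma$ times $(0,\infty)^\tau$.
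The quantity $\log(y_k/\sqrt{w_k})$ is an affine function of $t_k$.
So for $k\notin\sigma\cup\tau$, the ratio $y_k/\|y_\sigma\|$ is $\eps^{\ell(t_k)}$ times a fixed monomial in $(u,z)$ with real exponents, and $\ell(t_k)>1$.
It follows that $\|y_\sigma\|=1+O(\eps^2)$.
Also, $\frac12(\tildeF_\calS-\inner{o}{\theta})=-\sum_{i\in\sigma\cup\tau}\beta_i\log y_i$ up to a constant. Therefore
\[
f^\eps=C(\eps)+\inner{\xi_\sigma}{u}+\eps\Big(\sum_{j\in\tau}(\xi_jz_j-\beta_j\log z_j)-\sum_{i\in\sigma}\beta_i\log u_i\Big)+o(\eps)
\]
in the $C^2$ norm on compact sets of $(u,z)$. Hence, in $C^1$ on compact sets,
\begin{equation}\label{eq:field}
\big(\partial_uf^\eps,\ \eps^{-1}\partial_zf^\eps\big)\longrightarrow\big(\partial_u\inner{\xi_\sigma}{u},\ (\xi_j-\beta_j/z_j)_{j\in\tau}\big).
\end{equation}
The limit has a zero if and only if the podium is compatible. This zero is unique, namely $u=\varsigma\xi_\sigma/\|\xi_\sigma\|$ and $z_j=\beta_j/\xi_j$.
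There, $\inner{\xi_\sigma}{u}$ has a nondegenerate maximum if $\varsigma=1$ and a nondegenerate minimum if $\varsigma=-1$, on a sphere of dimension $|\sigma|-1$. The $z$-block of the Jacobian is diagonal with entries $\beta_j/z_j^2$.

So for small $\eps$, a fixed neighborhood of this zero contains exactly one critical point of $f^\eps$. It is nondegenerate, with sign $(-\varsigma)^{|\sigma|-1}s(\sigma,\tau)$.
All these branches are distinct, since $\sigma$ indexes the $y_i$ of order $1$ and $\tau$ indexes those of order $\eps$.

\smallskip\noindent{\em Step 2: There are no other critical points.}
Suppose that $\eps_n\to0$ and that $\theta_n$ is a critical point of $f^{\eps_n}$ on none of these branches.
An accumulation point of $(\theta_n)$ would be critical for $f_\xi$, contradicting local uniqueness. So $\|\theta_n\|\to\infty$.

Passing to a subsequence, $y(\theta_n)$ converges to a unit vector $y^0$, whose support we call $\sigma$.
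The points indexed by $\sigma$ maximize a limit direction of $\theta_n$, so $|\sigma|\leq D$.
Let $\rho_n:=\max_{j\notin\sigma}y_j(\theta_n)$, which tends to $0$.
We may assume that $y_j(\theta_n)/\rho_n\to r_j$ for $j\notin\sigma$. The set $\tau:=\{j\notin\sigma:r_j>0\}$ is nonempty.

The affine functions $\ell_n(t):=(\inner{t}{\theta_n}-\tildeF_\calS(\theta_n))/(2\log\rho_n)$ satisfy
\[
\ell_n(t_i)=\frac{\log y_i(\theta_n)}{\log\rho_n}+o(1).
\]
These values tend to $0$ on $\sigma$ and to $1$ on $\tau$, and have lower limit at least $1$ elsewhere.
The vectors $(\ell(t_i)-d_i)_i$, with $\ell$ affine, $d\geq0$ and $d=0$ on $\sigma\cup\tau$, form a finitely generated cone, which is closed. By the above, it contains the indicator vector of the complement of $\sigma$.
Hence there is an affine $\ell$ equal to $0$ on $\sigma$, equal to $1$ on $\tau$, and at least $1$ elsewhere.
By genericity, $|\sigma|+|\tau|\leq D+1$, and the vectors $\hat t_i:=(1,t_i)$, $i\in\sigma\cup\tau$, are linearly independent.

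We have $2\nabla f^\eps=\sum_i\xi_iy_i(t_i-\eta)+\eps(\eta-o)$. With $\lambda:=f_\xi-\eps$ and $\hat o:=(1,o)$, the critical point equation thus reads
\begin{equation}\label{eq:crit}
\sum_{i=1}^m(\xi_iy_i-\lambda y_i^2)\,\hat t_i=\eps\,\hat o .
\end{equation}
Reduce Eq.~\ref{eq:crit} modulo the span of $(\hat t_i)_{i\in\sigma}$, and divide by $\rho_n$.
As $\lambda$ is bounded, the left side tends to $\sum_{j\in\tau}\xi_jr_j\hat t_j$, which is nonzero in the quotient.
Therefore $\eps_n/\rho_n$ tends to some $c\in(0,\infty)$, and $o$ lies in the affine hull of $(t_i)_{i\in\sigma\cup\tau}$.

The choice of $o$ forces $|\sigma|+|\tau|=D+1$. Genericity then gives $\ell>1$ at the other points, so $(\sigma,\tau)$ is a full podium.
In its chart, $\theta_n$ converges to the point $(y^0_\sigma,(r_j/c)_{j\in\tau})$, which must be a zero of the limit in Eq.~\ref{eq:field}.
So the podium is compatible and $\theta_n$ eventually lies on its branch, a contradiction.

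Adding up the signs of all the branches gives $I(f^\eps)=1$, which is the claim.
\end{proof}

The last lemma is the usual computation of an $h$-vector from a linear objective~\cite{Zie}, applied to the polyhedron
\[
Q_\sigma:=\{\ell\text{ affine}:\ \ell(t_i)=0\ (i\in\sigma),\ \ \ell(t_j)\geq1\ (j\notin\sigma)\}.
\]

\begin{lemma}[From full podiums to all podiums]\label{lem:h}
For the vertex set $\sigma$ of any nonempty proper face of $P$,
\[
\sum_{\tau:\,(\sigma,\tau)\ \mathrm{podium}}\Big(-\frac12\Big)^{|\tau|}=2^{|\sigma|-D-1}\sum_{\tau:\,(\sigma,\tau)\ \mathrm{full}}s(\sigma,\tau).
\]
\end{lemma}

\begin{proof}
By genericity, $Q_\sigma$ is a simple polyhedron of dimension $D+1-|\sigma|$.
Its nonempty faces correspond to the podiums $(\sigma,\tau)$, with codimension $|\tau|$, and its vertices correspond to the full podiums.
The objective $\ell\mapsto\ell(o)$ has compact sublevel sets on $Q_\sigma$, because $o$ is a convex combination of all the $t_i$ with positive coefficients. So on each face it attains its minimum at a vertex.

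At a vertex $\tau$, the values $(\ell(t_j))_{j\in\tau}$ are linear coordinates, and $\ell(o)=\sum_{j\in\tau}\beta_j\ell(t_j)$.
The faces through this vertex are the subsets $\tau'\subset\tau$.
The vertex minimizes the objective on $\tau'$ exactly when $\beta_j>0$ for all $j\in\tau\setminus\tau'$, and it is then the only minimizer.
The faces are thus partitioned into the intervals $\{j\in\tau:\beta_j<0\}\subset\tau'\subset\tau$.
On such an interval, the sum of $(-\frac12)^{|\tau'|}$ is
\[
\prod_{j\in\tau:\,\beta_j<0}\Big(-\frac12\Big)\prod_{j\in\tau:\,\beta_j>0}\Big(1-\frac12\Big)=2^{-|\tau|}s(\sigma,\tau).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $\varsigma=\pm1$, a full podium is compatible with common sign $\varsigma$ with probability $2^{-D-1}$.
Its expected contribution to the sum in Lemma~\ref{lem:count} is therefore $2^{-D}s(\sigma,\tau)$ if $|\sigma|$ is odd, and $0$ otherwise.
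Lemma~\ref{lem:avg} gives Eq.~\ref{eq:full}, and Lemma~\ref{lem:h} turns it into Eq.~\ref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
For $D=2$, only the sets $\sigma$ consisting of one hull vertex $v$ contribute to Eq.~\ref{eq:main}.
The vertices of the unbounded polygon $Q_\sigma$ correspond to the edges of $\conv(S\setminus v)$ that are not edges of $\conv S$. Call their number $e_v$.
Then $Q_\sigma$ has $e_v+1$ edges, and $v$ contributes $1-\frac{e_v+1}2+\frac{e_v}4=\frac{2-e_v}4$ to the sum.
Deleting $v$ destroys two hull edges and creates $e_v$, so $e_v-2=N(S\setminus v)-N(S)$.
Deleting a point that is not a vertex leaves $N$ unchanged.
\end{proof}

\section{A comparison with mixture families}\label{sec:mf}

The Monte Carlo mixture generator of~\cite{NH} has the form $\sum_iw_i\ell_i\log\ell_i$. Here $w_i=1/(mq(x_i))$, and $\ell_i(\eta)$ is the mixture density at $x_i$, an affine function of $\eta$.
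Its natural domain is the polyhedron $\Omega=\{\eta:\ell_i(\eta)>0\ \text{for all }i\}$, which contains the simplex of mixture weights.
This is a potential of Guillemin type~\cite{Gui}, and a standard reflection argument yields the Charney--Davis quantity~\cite{CD,LR}. We include it only for comparison.

\begin{property}[Mixture case]
If $\Omega$ is bounded and any $D+1$ of the functions $\ell_i$ are linearly independent, then the total curvature of $\Omega$ is $\sum_\Gamma(-\frac12)^{\operatorname{codim}\Gamma}$. The sum runs over the nonempty faces $\Gamma$ of $\overline\Omega$, including $\overline\Omega$ itself.
\end{property}

\begin{proof}
The functions $\ell_i$ that vanish at a point of $\overline\Omega$ have independent differentials.
Hence
\[
Z:=\{z\in\bbR^m:\ z_i^2=4w_i\ell_i(\eta)\ \text{for all }i,\ \text{for some }\eta\in\overline\Omega\}
\]
is a closed smooth manifold.
Its part in each open orthant carries the metric $\sum_iw_i\,\dd\ell_i^2/\ell_i$, which is the Hessian of the generator.
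Each face $\Gamma$ lifts to $2^{m-\operatorname{codim}\Gamma}$ cells of $Z$, and the Gauss--Bonnet--Chern theorem gives $2^m\TC=\chi(Z)$.
\end{proof}

In the exponential case the reflected copies need not fit together smoothly. The runners-up in Eq.~\ref{eq:main} account for these singularities.

\section{Application to consistency}\label{sec:app}

We treat almost sure limits in \S\ref{sec:as}, and expectations in \S\ref{sec:mean} and \S\ref{sec:high}.
For $D=2$, we write $N_m:=N(\{t_1,\ldots,t_m\})$.

\subsection{Almost sure limits in order two}\label{sec:as}

\begin{theorem}[The only possible finite limit is $1$]\label{thm:limit}
Let $D=2$, and let the family and the proposal satisfy AEF. Then one of the following holds:
\begin{enumerate}
\item Almost surely, $N_m$ is not eventually constant and $\TC_m$ has no finite limit.
\item Almost surely, $N_m$ is eventually constant; moreover $\TC_m\to1$ in probability.
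\end{enumerate}
In both cases, $\TC_m$ converges to a real number other than $1$ with probability zero.
\end{theorem}

\begin{proof}
Let $J(S)$ denote the sum in Eq.~\ref{eq:plane}.
Suppose that $N(S)=N(S\setminus v)+1$ and $|S|\geq5$. For $u\neq v$ we have $N(S\setminus\{u,v\})\geq N(S\setminus u)-1$, that is,
\[
N(S\setminus\{u,v\})-N(S\setminus v)\geq N(S\setminus u)-N(S).
\]
Summing over $u\neq v$ gives $J(S\setminus v)\geq J(S)+1$.
Thus {\em every increase of $N_m$ lowers $\TC_m$ by at least $\frac14$}.
If $\TC_m$ has a finite limit, then $N_m$ is eventually nonincreasing, and so eventually constant.

By the Hewitt--Savage law, the event that $N_m$ is eventually constant has probability $0$ or $1$. If it is $0$, we are in the first case. Assume that it is $1$.

Let $S=\{t_1,\ldots,t_{2m}\}$, and suppose that $\TC_{2m}\neq1$. Then some hull vertex $v$ has $N(S\setminus v)\neq N(S)$. Let $a,b$ be its neighbors on the hull.
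Deleting $v$ keeps all other vertices, and any new vertices lie in the triangle $avb$.
\begin{itemize}
\item If $N$ decreases, this triangle contains no other point of $S$. Put $W=\{a,b\}$.
\item If $N$ increases, it contains two new vertices $c,d$. Put $W=\{a,b,c,d\}$.
\end{itemize}
In both cases $N(S'\setminus v)\neq N(S')$ whenever $W\cup\{v\}\subset S'\subset S$.

Choose $(v,W)$ as a function of the unordered set $S$. Given this set, the order of arrival is uniform.
For large $m$, with conditional probability at least $1/64$, all of $W$ arrives among the first $m$ points and $v$ arrives later. Then $N_k$ changes when $v$ arrives. Therefore
\[
\Pr(\TC_{2m}\neq1)\leq64\,\Pr(N_k\neq N_{k-1}\text{ for some }k>m)\longrightarrow0 .
\]
The same argument applies to samples of size $2m+1$.
\end{proof}

The limit $1$ does occur. At each vertex of an equilateral triangle, attach a short circular arc that starts out toward the center, and let $t(x)$ be uniform on the three arcs.
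AEF holds, and every sample that meets all three arcs has a triangular hull. So $\TC_m=1$ as soon as each arc holds two points.

\subsection{Expected total curvature in order two}\label{sec:mean}

The following identity is analogous to Efron's identity for the area of a random polygon~\cite{Efr}.

\begin{theorem}[Mean total curvature]\label{thm:mean}
Let $D=2$ and $m\geq4$. Under AEF,
\begin{equation}\label{eq:efron}
E\TC_m=1-\frac m4\,(EN_m-EN_{m-1}).
\end{equation}
If $t(x)$ is Gaussian under $q$, then $E\TC_m\to1$.
If it is uniform on a convex $n$-gon, then
\[
\frac1{\log m}\sum_{k=4}^m\frac{E\TC_k}{k}\longrightarrow1-\frac n6 .
\]
\end{theorem}

\begin{proof}
Eq.~\ref{eq:efron} is the expectation of Eq.~\ref{eq:plane}.
For the polygon, the sum telescopes, and $EN_m\sim\frac{2n}3\log m$ by R\'enyi and Sulanke~\cite{RS}.

In the Gaussian case we may take $t(x)$ standard, by affine invariance. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.
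The signed distance from the origin to the line through two sample points is $\mathcal N(0,\frac12)$, with density $2\sqrt\pi\varphi^2$.
Counting hull edges and integrating by parts, we recover the classical formula
\[
EN_m=2\sqrt\pi\,m(m-1)\int\Phi^{m-2}\varphi^2=2\sqrt\pi\,EM_m,
\]
where $M_m$ is the maximum of $m$ independent standard normal variables. Hence
\[
E\TC_m=1-\frac{\sqrt\pi}2\,m\int\Phi^{m-1}(1-\Phi).
\]
For any $H>0$, the integral over $(-\infty,H]$ is exponentially small in $m$. On $[H,\infty)$ we have $1-\Phi\leq\varphi/H$, so that part is at most $1/(mH)$. Thus $E\TC_m\to1$.
\end{proof}

\subsection{Gaussian proposals in higher order}\label{sec:high}

Let $\gamma$ be a standard Gaussian vector of the hyperplane $\{\sum_i\gamma_i=0\}\subset\bbR^{D+1}$. For odd $a<D$ and $b=D+1-a$, set
\[
s_a:=\frac{E\big[\,|\gamma_1+\cdots+\gamma_b|\,\sgn(\gamma_1\cdots\gamma_b)\big]}{E|\gamma_1+\cdots+\gamma_b|},\qquad
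c_D:=-\sum_{a\ \mathrm{odd},\ a<D}\frac{D!}{a!\,b!}\sqrt{\frac ba}\;s_a .
\]

\begin{theorem}[Gaussian asymptotics]\label{thm:gauss}
If $t(x)$ is a nondegenerate Gaussian vector under $q$, then
\[
E\TC_m=(c_D+o(1))\,(\pi\log m)^{(D-1)/2}.
\]
We have $c_2=0$ and $c_4=-\frac23(3-\sqrt6)<0$.
\end{theorem}

The proof is in Appendix~\ref{sec:appendix}.

\section{Conclusion and perspectives}\label{sec:concl}

We have computed the total curvature of the Monte Carlo manifold of an exponential family in every even order (Theorem~\ref{thm:main}).
It is quantized, it ignores the importance weights, and it is read from the outer layers of the sample.
Although the curvature converges on compact sets, the part of the manifold outside them keeps contributing.
In order two, no choice of proposal removes this effect when the ideal total curvature is a real number other than $1$ (Theorem~\ref{thm:limit}).

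We leave three questions open: which almost sure limits are possible for $D\geq4$; whether, for $D=2$, some proposal gives a finite limit other than $1$ in probability; and whether $c_D\neq0$ for every even $D\geq6$.

\appendix

\section{Proof of Theorem~\ref{thm:gauss}}\label{sec:appendix}

By affine invariance, take the $t_i$ standard Gaussian.
We use Eq.~\ref{eq:full} with $o=0$.
By Wendel's formula~\cite{Wen}, the origin fails to be interior to $P$ with probability $2^{1-m}\sum_{k<D}\binom{m-1}k$. Both sides of Eq.~\ref{eq:full} are bounded by a polynomial in $m$, so this event contributes $o(1)$.
It remains to estimate $E\Sigma_a$ for odd $a$, where $\Sigma_a$ is the sum of $s(\sigma,\tau)$ over the full podiums with $|\sigma|=a$.

\paragraph{Decomposition.}
Fix disjoint sets $\sigma,\tau$ of sizes $a$ and $b=D+1-a$, with indicator vectors $1_\sigma,1_\tau\in\bbR^{D+1}$.
Let $u_1,\ldots,u_{D-1}$ be an orthonormal basis of $\{1_\sigma,1_\tau\}^\perp$, and put $Y_k:=\sum_i(u_k)_i\,t_i$.
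The $Y_k$ are independent standard Gaussian vectors, independent of the centroids $\bar t_\sigma$ and $\bar t_\tau$ of the two groups.
Let $\nu$ be the unit normal to their span, with a random sign, and write
\[
\bar t_\sigma=h_\sigma\nu+p_\sigma,\qquad\bar t_\tau=h_\tau\nu+p_\tau,\qquad p_\sigma,p_\tau\perp\nu .
\]
Then $h_\sigma\sim\mathcal N(0,1/a)$ and $h_\tau\sim\mathcal N(0,1/b)$ are independent of each other and of $(Y,\nu,p_\sigma,p_\tau)$.

The function $\inner{\nu}{\cdot}$ equals $h_\sigma$ on $\sigma$ and $h_\tau$ on $\tau$.
When $h_\sigma>h_\tau$, the pair $(\sigma,\tau)$ is a podium exactly when all the other points satisfy $\inner{\nu}{t_k}<h_\tau$. This has conditional probability $\Phi(h_\tau)^{m-D-1}$.

With $r:=h_\tau/h_\sigma$, the barycentric coordinates of the origin are proportional to
\begin{equation}\label{eq:beta}
\frac{1_\tau}b-r\,\frac{1_\sigma}a+\sum_k\alpha_ku_k,\qquad\text{where }\sum_k\alpha_kY_k=rp_\sigma-p_\tau .
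\end{equation}
Since $b$ is even, the proportionality factor does not affect $s(\sigma,\tau)$.
So the conditional mean of $s(\sigma,\tau)$ given the two heights is a function $\psi(r)$ with $|\psi|\leq1$. By the symmetry $\nu\mapsto-\nu$,
\begin{equation}\label{eq:sigma}
E\Sigma_a=\frac{2\,m!}{a!\,b!\,(m-D-1)!}\,E\Big[\Phi(h_\tau)^{m-D-1}\,1_{\{h_\sigma>h_\tau\}}\,\psi(r)\Big].
\end{equation}

\paragraph{The value $\psi(1)$.}
Let $\kappa^2:=1/a+1/b$. At $r=1$, the vector $\alpha$ is the least squares coefficient vector of $\bar t_\sigma-\bar t_\tau\sim\mathcal N(0,\kappa^2I_D)$ on $Y_1,\ldots,Y_{D-1}$.
Its law is rotation invariant. Its first coordinate is distributed as $\kappa Z_1/R$, where $Z_1$ is standard normal and independent of $R$, the distance from $Y_1$ to the span of the other $Y_k$. This distance has the $\chi_2$ law.
A rotation invariant law is determined by one marginal, so $\alpha$ is distributed as $\kappa Z/R$, with $Z$ standard Gaussian in $\bbR^{D-1}$ and independent of $R$.

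The vector $u_0:=(1_\tau/b-1_\sigma/a)/\kappa$ completes the $u_k$ to an orthonormal basis of the hyperplane of vectors with zero sum.
Up to scaling, the vector in Eq.~\ref{eq:beta} is thus distributed as $Ru_0+\sum_kZ_ku_k$.
The $\chi_2$ law is the size-biased law of $|\mathcal N(0,1)|$. So, up to a global sign, this is the law of $\gamma$ biased by $|\inner{\gamma}{u_0}|$, which is proportional to $|\sum_{j\in\tau}\gamma_j|$.
Hence $\psi(1)=s_a$. The coordinates are almost surely nonzero, so $\psi$ is continuous at $1$ by dominated convergence.

\paragraph{Asymptotics.}
Given $h_\tau=h$ and $h_\sigma>h$, the ratio $r$ tends to $1$ in probability as $h\to\infty$.
The density of $h_\tau$ at $h$, multiplied by $\Pr(h_\sigma>h)$, is asymptotic to $\sqrt{b/a}\,e^{-(D+1)h^2/2}/(2\pi h)$.
Substitute $v=1-\Phi(h)$, so that $e^{-h^2/2}\sim\sqrt{2\pi}\,hv$ and $h^2\sim2\log(1/v)$.
The expectation in Eq.~\ref{eq:sigma} becomes $\int_0^1(1-v)^{m-D-1}\omega(v)\,\dd v$, where $\omega$ is integrable and
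\[
\omega(v)=(s_a+o(1))\sqrt{b/a}\,\big(4\pi\log(1/v)\big)^{(D-1)/2}\,v^D\qquad(v\to0).
\]
Rescaling $v$ by $m$, this integral equals $(s_a+o(1))\sqrt{b/a}\,(4\pi\log m)^{(D-1)/2}D!\,m^{-D-1}$. Therefore
\[
2^{-D}E\Sigma_a=(s_a+o(1))\,\frac{D!}{a!\,b!}\sqrt{\frac ba}\,(\pi\log m)^{(D-1)/2}.
\]
Summing over odd $a$ proves the first claim.

\paragraph{The constants.}
For $a=1$, the numerator of $s_a$ is $E[\gamma_{D+1}\sgn(\gamma_1\cdots\gamma_{D+1})]$. It vanishes because the coordinates of $\gamma$ are exchangeable and sum to zero. So $s_1=0$ and $c_2=0$.

For $D=4$ and $a=3$, the variables $A=\gamma_1+\gamma_2$ and $B=\gamma_1-\gamma_2$ are independent, with variances $6/5$ and $2$, and $\sgn(\gamma_1\gamma_2)=\sgn(A^2-B^2)$.
In polar coordinates,
\[
\frac{E[\,|A|\,1_{\{|A|>|B|\}}]}{E|A|}=\sqrt{\frac{6/5}{6/5+2}}=\frac{\sqrt6}4 .
\]
Thus $s_3=\frac{\sqrt6}2-1$ and $c_4=-2\sqrt{2/3}\,s_3=-\frac23(3-\sqrt6)$. \hfill$\square$

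\end{document}
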